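\documentclass[a4paper]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,natbib,times}
\usepackage[top=2cm,left=2cm]{geometry}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\eff}{eff}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Efficiency Bounds for Additive Hazard Rates\\ from Marginal Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth backfitting estimates an additive hazard from one-dimensional margins of the occurrences. This paper determines what that restriction costs. We consider one component at an interior point, with a fixed number of external markers, positive hazard and exposure, and an unknown positive censoring hazard. All exposure records are available, but events are reported only in dyadic tables of order at most $r$. We find the exact efficiency bound for regular estimators, and an estimator attaining it, when the permitted table size is at least $n^{1/2}$ and of smaller order than $n/(\log n)^{r+2}$. The upper limit is sharp up to the logarithm. For $r=1$ the bound is the variance of smooth backfitting. If the hazard varies by at most a factor $\kappa$, the worst efficiency relative to complete data, over all dimensions and designs, is exactly $1-T_r((\kappa+1)/(\kappa-1))^{-2}$, where $T_r$ is the Chebyshev polynomial.
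\end{abstract}

\section{Introduction}

This paper determines how far the variance of smooth backfitting for additive hazards can be lowered, and which data are needed to lower it. \cite{BHMN} estimate the components of
\begin{equation}\label{eq:additive}
\alpha(t,z)=\alpha^*+\alpha_0(t)+\alpha_1(z_1)+\dots+\alpha_d(z_d)
\end{equation}
at the rate $n^{-2/5}$ with the projection method of \cite{MLN}. Their estimator has two attractive features. The events enter it only through one-dimensional marginal occurrences, and it targets the closest additive fit when \eqref{eq:additive} fails. We show that each of these features, made precise below, forces the asymptotic variance of smooth backfitting. We also show that this variance can exceed the best possible one by an arbitrarily large factor, and we describe the steps between the two.

To formalise the first feature, we give the statistician the entry time, exit time and marker history of every individual. We withhold whether an exit was an event or a censoring. The events are instead counted in all dyadic tables that involve at most $r$ of the $d+1$ coordinates and have at most $m$ cells. A lower bound for these data also applies when the exposure is tabulated. Throughout, the markers are external, the hazard is smooth, the hazard, the censoring hazard and the exposure are positive, and the censoring hazard is unknown. The asymptotics are for fixed $d$ and one interior point.

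Our main result is that these data are locally equivalent, in the limit, to Gaussian white noise with an explicit information $I_r$, as long as $n^{1/2}\le m=o(n/(\log n)^{r+2})$. This gives a convolution theorem for regular estimators and a local minimax bound for arbitrary ones. A weighted backfitting estimator attains the convolution bound, and $I_1$ gives the variance of smooth backfitting. Within this range, finer cells add nothing and only a higher order can help. Once $m/n\to\infty$, two one-way tables identify every event with probability tending to one, so the range cannot be extended by more than a logarithmic factor.

For the second feature we allow complete data. An estimator that is regular for the closest additive fit under certain local departures from additivity is then again subject to the bound given by $I_1$.

Finally, we find the worst possible ratio of $I_r$ to the information in complete data. For one-way tables it is $4\kappa/(1+\kappa)^2$, where $\kappa$ is the ratio of the largest to the smallest hazard. To guarantee a fixed efficiency in all dimensions and designs, an order proportional to $\sqrt\kappa$ is necessary and sufficient. The next section relates these results to earlier work.

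\section{Efficient weights, marginal tables and related literature}

In the linear hazard model of Aalen, least squares becomes efficient when it is weighted by the inverse hazard, see \cite{HM}, \cite{MS} and \cite{HS}. For model \eqref{eq:additive}, \cite{LNG} reduce the variance of marginal integration by backfitting steps. In regression, \cite{Linton} obtains efficient components of generalised additive models by a local likelihood step, and \cite{HKM} obtain oracle behaviour by smoothing an undersmoothed pilot. Our estimator combines these ideas. The information for complete data has the form that this literature suggests. Our contribution concerns incomplete data, where the efficient weight cannot be applied to the events.

\cite{LY} study the preservation of local asymptotic normality when information is lost. To compute the remaining information, one needs the conditional expectation of the score given the reduced data. The closest results known to us treat two one-way margins. For a sample of pairs whose links have been removed, \cite{HLP} show that the conditional expectation of a linear statistic is, to first order, its additive projection. \cite{BH} and \cite{JWX} study the detection of dependence in such broken samples. Random matrices with given row and column sums are treated by \cite{LM} and \cite{DLP}. Our tables have arbitrary order and overlap, and their common refinement may have far more cells than there are individuals. Moreover, all individual records are known, so an estimator may try to solve the integer equations that link the tables to the records. Local limit theorems for large lattice sums, such as that of \cite{KLP}, need the number of summands to exceed a high power of the dimension. We prove a total variation bound that allows almost as many counts as individuals.

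Several ingredients of our proofs are borrowed. Entropy is used to control the effect of a shift in the theory of random walks \citep{BDKY}. The alternating cubes that leave margins unchanged are familiar from Markov bases \citep{DS}. The constant $4\kappa/(1+\kappa)^2$ is the Kantorovich bound on the efficiency of least squares \citep{BW}, and Chebyshev polynomials enter our problem as they enter the analysis of conjugate gradients \citep{Saad}. Our extremal examples use the symmetrisation of \cite{MP} and the duality between polynomial approximation and distributions with equal low-order margins \citep{BIVW}.

\section{The additive hazard model and its tables}\label{sec:model}

Let $d\ge1$ and $\mathcal X=[0,1]^{d+1}$. An individual has an entry time $V\in[0,1)$ and a marker path $Z:[0,1]\to[0,1]^d$ that is left-continuous with right limits. Put $X(t)=(t,Z(t))$, with coordinates numbered $0,\dots,d$. Given $(V,Z)$, the individual is exposed from time $V$ onwards to two competing risks: the event, with hazard $\alpha(X(t))$, and censoring, with hazard $\gamma(X(t))$. Let $U$ be the time of the first of these, with $U=1$ if neither occurs before time $1$. Let $\delta$ indicate the event, and set
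\[
Y(t)=1\{V<t\le U\},\qquad N(t)=\delta\,1\{U\le t\},\qquad M(t)=N(t)-\int_0^t\alpha(X(s))Y(s)\dd s .
\]
Then $M$ is a martingale. We call $R=(V,U,Z|_{(V,U]})$ the \emph{record} and, if $U<1$, we call $X^\dagger=X(U)$ the \emph{exit point}. The \emph{complete data} are $n$ independent copies of $(R,\delta)$.

The exposure $E$ is defined by $\int\psi E\dd x=\mathbb E\int\psi(X(t))Y(t)\dd t$. The components of $\alpha$ are normed by $\int\alpha_j(x_j)E(x)\dd x=0$. We make the following assumptions on the true law $P_0$ and on the kernel used below.

\begin{description}
\item[A1] The exposure $E$ and the censoring hazard $\gamma$ are continuous and strictly positive on $\mathcal X$.
\item[A2] The hazard $\alpha$ is strictly positive on $\mathcal X$ and satisfies \eqref{eq:additive} with twice continuously differentiable components.
\item[A3] The kernel $k$ is a symmetric Lipschitz probability density supported on $[-1,1]$. We write $k_h(u)=k(u/h)/h$ and take $h=c_hn^{-1/5}$ for a constant $c_h>0$.
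\end{description}

A \emph{table} divides each axis $l$ into $2^{s_l}$ equal intervals, with integers $s_l\ge0$, and reports the number of events whose exit point lies in each of the resulting cells. Its \emph{order} is the number of nonzero $s_l$, and its \emph{size} is the number of cells. For $1\le r\le d+1$, let
\[
\mathcal D_n(r,m)=\big(R_1,\dots,R_n,\ \text{all tables of order at most $r$ and size at most $m$}\big).
\]

\section{Efficient estimation from marginal tables}

\subsection{The information in the tables as projection}

Fix $j\in\{0,\dots,d\}$ and $\xi\in(0,1)$. We write $y=x_{-j}$ for the other $d$ coordinates, and $a(y)$ and $e(y)$ for the values of $\alpha$ and $E$ at $x_j=\xi$. The symbol $\|\cdot\|$ denotes the $L^2$ norm under Lebesgue measure. Let $\mathcal A_r\subset L^2(\mathcal X)$ consist of the sums of functions of at most $r$ coordinates, and let $\mathcal B_r$ be the corresponding space of functions of $y$. Both are closed, by the Hoeffding decomposition. Define
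\begin{equation}\label{eq:info}
I_r=\max_{v\in\mathcal B_{r-1}}\int(2v-v^2a)\,e\dd y .
\end{equation}
The maximiser $w$ is the projection of $1/a$ onto $\mathcal B_{r-1}$ in $L^2(ae\dd y)$. It satisfies
\begin{equation}\label{eq:normal}
\int(1-aw)\,v\,e\dd y=0\quad(v\in\mathcal B_{r-1}),\qquad I_r=\int we\dd y=\int w^2ae\dd y .
\end{equation}
The sequence $I_r$ is nondecreasing, with end points
\[
I_1=\frac{(\int e\dd y)^2}{\int ae\dd y},\qquad I_{d+1}=\int\frac ea\dd y .
\]
To interpret \eqref{eq:info}, note that a table of order $r$ must spend one axis on localising at $x_j=\xi$. The remaining axes allow the events to be weighted by functions in $\mathcal B_{r-1}$, and $w$ is the best such weight. The next subsection shows that no other use of the tables does better.

\subsection{Asymptotic properties of the tables}

Choose polynomials $w^{(n)}\in\mathcal B_{r-1}$ with $\|w^{(n)}-w\|\to0$ and $\|w^{(n)}\|_\infty=O(\log n)$. For $r=1$, take the constant $w^{(n)}=w$. For $g\in C_c^2(\mathbb R)$, put $g_n(x)=n^{-2/5}g(n^{1/5}(x_j-\xi))$. We keep the law of $(V,Z)$ fixed and define two laws by their event and censoring hazards:
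\begin{equation}\label{eq:alternatives}
P_{n,g}:\ \big(\alpha+g_n,\ \gamma+g_n(\alpha w^{(n)}-1)\big),\qquad
Q_{n,g}:\ \big(\alpha(1+g_nw^{(n)}),\ \gamma\big).
\end{equation}
All four hazards are positive for large $n$. The event hazard is additive under $P_{n,g}$, but in general not under $Q_{n,g}$. The two laws have the same total hazard, so the records alone do not distinguish them. For continuous $g$ with compact support, let
\[
\Delta_n(g)=\sum_{i=1}^n\int(g_nw)(X_i(t))\dd M_i(t).
\]

\begin{theorem}[Limit experiment]\label{thm:lan}
Assume A1--A2.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:range}
n^{1/2}\le m_n=o\big(n/(\log n)^{r+2}\big).
\end{equation}
For every $g\in C_c^2(\mathbb R)$, the total variation distance between the laws of $\mathcal D_n(r,m_n)$ under $P_{n,g}$ and $Q_{n,g}$ tends to zero. Under $P_0$, the log-likelihood ratio of $P_{n,g}$ to $P_0$ based on $\mathcal D_n(r,m_n)$ equals
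\begin{equation}\label{eq:lan}
\Delta_n(g)-\tfrac12I_r\|g\|^2+o_P(1).
\end{equation}
The finite-dimensional distributions of $\Delta_n$ converge to centred normal laws with covariances $I_r\int g_1g_2$. For $r=d+1$, these statements also hold for the complete data.
\item[(b)] If $m_n/n\to\infty$, the complete data can be reconstructed from $\mathcal D_n(1,m_n)$ with probability tending to one, under $P_0$ and under the alternatives \eqref{eq:alternatives}.
\end{enumerate}
\end{theorem}

To state the lower bounds, consider a law $P$ whose hazard need not be additive. Project this hazard onto the additive functions in $L^2$ of the exposure of $P$, and let $\alpha_j^P$ be the $j$th component of the projection, normed with the same exposure. Put
\[
\vartheta_n(P)=\int k_h(\xi-u)\,\alpha_j^P(u)\dd u .
\]
An estimator $\hat\vartheta_n$ is \emph{regular along $(P_{n,g})$} if $n^{2/5}\{\hat\vartheta_n-\vartheta_n(P_{n,g})\}$ converges in distribution under $P_{n,g}$ to a limit that is the same for all $g\in C_c^2(\mathbb R)$. Regularity along $(Q_{n,g})$ is defined in the same way. Thus a regular estimator reacts to a local change of the component as a kernel smoother with bandwidth $h$ does.

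We also give a bound that needs no regularity. Let $\mathcal G_L=\{g\in C_c^2(\mathbb R):\|g''\|_\infty\le L\}$. Let $c_*$ be the supremum, over finitely supported priors on $\mathcal G_1$, of the quadratic Bayes risk for estimating $g(0)$ from $g(u)\dd u+\mathrm dW(u)$, where $W$ is a two-sided Brownian motion. A two-point prior shows that $c_*>0$, and a kernel estimator shows that $c_*<\infty$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume A1--A3 and put $\sigma_r^2=(c_hI_r)^{-1}\int k^2$. In (a) and (b), let $\hat\vartheta_n$ be a function of $\mathcal D_n(r,m_n)$ with $m_n$ as in \eqref{eq:range}, or let $r=d+1$ and let $\hat\vartheta_n$ be a function of the complete data.
\begin{enumerate}
\item[(a)] If $\hat\vartheta_n$ is regular along $(P_{n,g})$, its limit law is the convolution of $\mathcal N(0,\sigma_r^2)$ with a probability distribution.
\item[(b)] For every $L>0$, and without any regularity condition,
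\[
\sup_{G\subset\mathcal G_L\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{g\in G}\ n^{4/5}\,
\mathbb E_{P_{n,g}}\big\{\hat\vartheta_n-\alpha_j^{P_{n,g}}(\xi)\big\}^2\ \ge\ c_*L^{2/5}I_r^{-4/5}.
\]
\item[(c)] If an estimator based on the complete data is regular along the family $(Q_{n,g})$ defined with $r=1$, its limit law is the convolution of $\mathcal N(0,\sigma_1^2)$ with a probability distribution.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:lan}. The main step is the inequality in Appendix \ref{app:tv}.

\begin{remark}
The quantity $\sigma_1^2$ is the variance $v_j(\xi)$ in Theorems 1 and 2 of \cite{BHMN}. Here we read the first summand of their $\sigma_j^2$ as $\alpha^*$, which is what the predictable variation gives; the arXiv version prints $\alpha^*E_j^{-1}$. Parts (a) and (c) therefore give two senses in which the variance of smooth backfitting is optimal. Our proofs do not use their theorems.
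\end{remark}

\begin{remark}
Some censoring is necessary, since the records reveal all events when $\gamma=0$. The censoring hazard is treated as unknown because $P_{n,g}$ perturbs it. Some binning is necessary too, by Theorem \ref{thm:lan}(b). We do not determine the information for table sizes between $n/(\log n)^{r+2}$ and $n$.
\end{remark}

\subsection{The weighted backfitting estimator}\label{sec:estimator}

For a function $\psi$ on $\mathcal X$, write
\[
\hat O[\psi]=\frac1n\sum_{i=1}^n\int\psi(X_i(t))\dd N_i(t),\qquad
\hat E[\psi]=\frac1n\sum_{i=1}^n\int\psi(X_i(t))Y_i(t)\dd t .
\]
Let $q\asymp n^{9/20}$ and $p\asymp\log n$ be powers of two. Let $\mathcal V$ consist of the additive functions whose components are constant on the dyadic intervals of length $1/q$. Let $\mathcal W$ consist of the functions in $\mathcal B_{r-1}$ that are constant on the dyadic cubes of side $1/p$. Let $\bar k(x_j)$ be the average of $k_h(\xi-\cdot)$ over the dyadic interval of length $1/q$ that contains $x_j$. The estimator is computed in three steps.

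\begin{enumerate}
\item Find $\bar\alpha\in\mathcal V$ with $\hat E[\bar\alpha\psi]=\hat O[\psi]$ for all $\psi\in\mathcal V$. These are backfitting equations for histograms. Norm the $j$th component by $\hat E[\bar\alpha_j]=0$.
\item Find $\hat w\in\mathcal W$ with $\hat E[\bar k\bar\alpha\hat w\psi]=\hat E[\bar k\psi]$ for all $\psi\in\mathcal W$.
\item Set
\[
\hat\alpha_j^{(r)}(\xi)=\int\bar k\,\bar\alpha_j\dd x_j+\frac{\hat O[\bar k\hat w]-\hat E[\bar k\hat w\bar\alpha]}{\hat E[\bar k\hat w]} .
\]
\end{enumerate}

If a linear system is singular or the denominator vanishes, the estimate is set to zero. The events enter only through tables of order at most $r$ and size at most $qp^{r-1}$. Hence the estimator is a function of $\mathcal D_n(r,n^{1/2})$ for large $n$. The records enter only through exposure tables of order at most $2r$. For $r=1$ the correction in step 3 vanishes, and the estimator is a smoothed backfitting fit.

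\subsection{Asymptotic properties of the weighted backfitting estimator}

\begin{theorem}[Attainment]\label{thm:upper}
Under A1--A3 and $P_0$, for $1\le r\le d+1$,
\begin{equation}\label{eq:expansion}
n^{2/5}\big\{\hat\alpha_j^{(r)}(\xi)-\vartheta_n(P_0)\big\}=I_r^{-1}\Delta_n(k_{c_h})+o_P(1).
\end{equation}
In particular,
\[
n^{2/5}\big\{\hat\alpha_j^{(r)}(\xi)-\alpha_j(\xi)\big\}\to
\mathcal N\Big(\tfrac12c_h^2\,\alpha_j''(\xi)\int u^2k(u)\dd u,\ \sigma_r^2\Big)
\]
in distribution. The estimator is regular along $(P_{n,g})$ and along $(Q_{n,g})$, both defined with the same $r$, and its limit law is $\mathcal N(0,\sigma_r^2)$.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\begin{remark}
The bounds in Theorem \ref{thm:lower}(a) and (c) are thus attained. The bias does not depend on $r$, so a larger $I_r$ is a pure gain. If $\alpha_j''(\xi)\ne0$, the asymptotic mean squared error at the best $c_h$ is proportional to $I_r^{-4/5}$, as in part (b). We do not claim that a kernel estimator attains the constant $c_*$.
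\end{remark}

\section{The efficiency of tables of order $r$}

The efficiency of the tables relative to the complete data is $I_r/I_{d+1}=\sigma_{d+1}^2/\sigma_r^2$. For $\kappa>1$, and with $T_r$ the Chebyshev polynomial of the first kind, define
\[
\eff_r(\kappa)=1-T_r\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}
=\tanh^2\Big(r\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).
\]

\begin{theorem}[Worst-case efficiency]\label{thm:cheb}
Fix $j$, $\xi$ and $r\ge1$, and consider models that satisfy A1--A2 with $d\ge\max(1,j,r-1)$.
\begin{enumerate}
\item[(a)] If $\max a\le\kappa\min a$, then $I_r/I_{d+1}\ge\eff_r(\kappa)$.
\item[(b)] The infimum of $I_r/I_{d+1}$ over all $d$ and all models with $\max a\le\kappa\min a$ equals $\eff_r(\kappa)$.
\item[(c)] Fix $d$ such that there are at least $r$ markers other than coordinate $j$. Then the infimum of $I_r/I_{d+1}$ over all models is zero. For $r\le2$, the infimum under the constraint $\max a\le\kappa\min a$ equals $\eff_r(\kappa)$.
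\end{enumerate}
The infima are approached by linear hazards with time-constant markers and no truncation.
\end{theorem}

The proof is in Appendix \ref{app:cheb}. Table \ref{tab:eff} evaluates the formula. The loss of one-way tables is modest if the hazard is nearly flat, and it can be large otherwise.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|c|}
\hline
$\kappa$ & $r=1$ & $r=2$ & $r=3$ & $r=4$ & least $r$ with $\eff_r(\kappa)\ge0.9$\\
\hline
3 & 0.750 & 0.980 & 0.999 & 1.000 & 2\\
10 & 0.331 & 0.747 & 0.924 & 0.979 & 3\\
100 & 0.039 & 0.145 & 0.290 & 0.443 & 10\\
\hline
\end{tabular}
\caption{The worst-case efficiency $\eff_r(\kappa)$, rounded to three decimals.}
\label{tab:eff}
\end{table}

\appendix
\section{Appendix}

We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The constant $C$ may change from line to line.

\subsection{A total variation bound for marginal tables}\label{app:tv}

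Three facts follow from the construction in Section \ref{sec:model}. The law of $R$, and hence the exposure, depends on the two hazards only through their sum. On $\{U<1\}$, the pair $(X^\dagger,\delta)$ has density $\alpha E$ at $\delta=1$ and $\gamma E$ at $\delta=0$. Given $R$ with $U<1$, the indicator $\delta$ is Bernoulli with parameter $\alpha/(\alpha+\gamma)$ evaluated at $X^\dagger$.

Let $D$ be the total number of cells of the tables in $\mathcal D_n(r,m)$. Let $\Pi_r$ be the orthogonal projection of $L^2(\mathcal X)$ onto $\mathcal A_r$.

\begin{proposition}[Tables see only the low-order projection]\label{prop:tv}
Let $1\le r\le d$ and $n\ge2$. Consider two models with the same law of $(V,Z)$ and with hazards $(\alpha',\gamma')$ and $(\alpha'',\gamma'')$, not necessarily additive, such that $\alpha'+\gamma'=\alpha''+\gamma''$. Let $E'$ be their common exposure, and suppose that the product of $E'$ with each of the four hazards is at least $c_0>0$ almost everywhere. Put
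\[
u=(\alpha''-\alpha')E',\qquad \varepsilon=\big\{D(\log n)^2/n\big\}^{1/4},
\]
and suppose that $u\in L^2(\mathcal X)$. Then the total variation distance between the two laws of $\mathcal D_n(r,m)$ is at most
\[
C\sqrt n\,\big(\|\Pi_ru\|+\varepsilon\|u\|\big),
\]
where $C$ depends only on $c_0$ and $d$.
\end{proposition}

The proof studies the effect on a test of changing one censoring at $x$ into an event. We show that the effects of several such changes nearly add up. Since the even and the odd corners of an $(r+1)$-dimensional box produce the same tables, the effect is then close to $\mathcal A_r$ as a function of $x$.

Let $\phi(x)\in\{0,1\}^D$ be the vector of cell indicators. Let $\mathbb G$ be the commutative semigroup of pairs consisting of a finite counting measure on the record space and a vector in $\mathbb Z^D$. An individual contributes the unit mass at $R$ together with $\delta\phi(X^\dagger)$, the latter being zero if $U=1$. The sum of the $n$ contributions is $\mathcal D_n(r,m)$ without the order of the records. By exchangeability, this order is conditionally uniform under both models and can be ignored.

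We write convolution of finite signed measures on $\mathbb G$ as a product, with unit $1$, and put $\langle F,\nu\rangle=\int F\dd\nu$. Let $\tau_v$ be the point mass at $(0,v)$, and let $t_x=\tau_{\phi(x)}$. Let $\mu_x$ be the law of the contribution of an individual censored at $x$. By the three facts above, $\mu_x$ is common to both models, and an event at $x$ contributes with law $\mu_xt_x$. The laws $\nu'$ and $\nu''$ of one contribution therefore satisfy
\begin{equation}\label{eq:difference}
\nu''-\nu'=\int u(x)\,\mu_x(t_x-1)\dd x .
\end{equation}
In the following, $\nu$ is any convex combination of $\nu'$ and $\nu''$. It satisfies
\begin{equation}\label{eq:domination}
\nu\ge2c_0\upsilon,\qquad\upsilon=\tfrac12\int\mu_x(1+t_x)\dd x .
\end{equation}

\begin{lemma}[Shifting the tables]\label{lem:shift}
For every $x\in\mathcal X$ and every integer $b\ge1$,
\[
\TV(t_x\nu^b,\nu^b)\le C\{D\log(b+2)/b\}^{1/2}.
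\]
\end{lemma}

\begin{proof}
Let $\tilde X_1,\tilde X_2,\dots$ be uniform on $\mathcal X$ and let $\tilde\delta_1,\tilde\delta_2,\dots$ be fair coins, all independent. Put $\Sigma_J=\sum_{i\le J}\tilde\delta_i\phi(\tilde X_i)$ and
\[
\beta_J(x)=\mathbb E\,\TV\big(\mathcal L(\Sigma_J+\phi(x)\mid\tilde X),\ \mathcal L(\Sigma_J\mid\tilde X)\big).
\]
Under $\upsilon^J$, the records are generated from the exit points independently of the coins. Hence $\TV(t_x\upsilon^J,\upsilon^J)\le\beta_J(x)$.

The function $\phi$ depends only on the first $\lfloor\log_2m\rfloor$ binary digits of each coordinate. Flipping a fixed set of these digits preserves Lebesgue measure and permutes the cells of each table. Such flips act transitively on the digit patterns, so $\beta_J(x)=\beta_J$ does not depend on $x$.

The coins are independent and $\Sigma_{J+1}$ takes at most $(J+2)^D$ values. The conditional mutual informations therefore satisfy
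\[
\sum_{i=1}^{J+1}\mathrm I(\tilde\delta_i;\Sigma_{J+1}\mid\tilde X)
\le\mathrm I(\tilde\delta_1,\dots,\tilde\delta_{J+1};\Sigma_{J+1}\mid\tilde X)\le D\log(J+2).
\]
Each summand is at least $\beta_J^2/2$, by Pinsker's and Jensen's inequalities. Thus $\beta_J^2\le2D\log(J+2)/(J+1)$.

By \eqref{eq:domination}, $\nu^b$ is a mixture of convolutions of $\upsilon^J$ with probability measures, where $J$ is binomial with parameters $b$ and $2c_0$. So $\TV(t_x\nu^b,\nu^b)\le\mathbb E\beta_J$. The claim follows from $\mathbb E(J+1)^{-1}\le\{2c_0(b+1)\}^{-1}$.
\end{proof}

\begin{lemma}[From total variation to $L^2$]\label{lem:amplify}
Let $P$ be a probability measure on $\mathbb G$ with $\TV(\tau_vP,P)\le\beta\le1/4$. For every integer $K\ge1$,
\[
(\tau_v-1)P^K=\rho\cdot P^K+\zeta,
\]
where $\rho\cdot P^K$ has density $\rho$ with respect to $P^K$, $\int\rho^2\dd P^K\le16\beta$, and $|\zeta|(\mathbb G)\le2\beta^K$.
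\end{lemma}

\begin{proof}
Put $A=P\wedge\tau_{-v}P$, $B=P-A$ and $B'=P-\tau_vA$. Then $0\le B,B'\le P$, both have mass at most $\beta$, and $(\tau_v-1)A=B-B'$. Since $P^K=B^K+A\sum_{l<K}B^lP^{K-1-l}$,
\[
(\tau_v-1)P^K=(\tau_v-1)B^K+\sum_{l=0}^{K-1}(B-B')B^lP^{K-1-l}.
\]
Take $\zeta$ to be the first term. Each of $B^{l+1}P^{K-1-l}$ and $B'B^lP^{K-1-l}$ is bounded by $P^K$ and has mass at most $\beta^{l+1}$. Its density lies in $[0,1]$ and so has $L^2(P^K)$ norm at most $\beta^{(l+1)/2}$. These norms sum to at most $2\sqrt\beta/(1-\sqrt\beta)\le4\sqrt\beta$.
\end{proof}

Put $\theta_x^0=\mu_x-\nu$ and $\theta_x^1=\mu_xt_x-\nu$.

\begin{lemma}[Influence of one individual]\label{lem:influence}
Let $F$ be measurable with $|F|\le1$, and let $\iota\in\{0,1\}$.
\begin{enumerate}
\item[(a)] For every $n'\ge0$, $\ \int\langle F,\theta_x^\iota\nu^{n'}\rangle^2\dd x\le\{c_0(n'+1)\}^{-1}$.
\item[(b)] There is $\varepsilon_0=\varepsilon_0(c_0,d)>0$ such that the following holds if $\varepsilon\le\varepsilon_0$. Let $x$ be uniform on $\mathcal X$, and let $v$ be a random sum of at most $2^r$ values of $\phi$, depending on $x$ in any way. Then
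\[
\mathbb E\,\langle F,(\tau_v-1)\theta_x^\iota\nu^{n-1}\rangle^2\le C\varepsilon^2/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W_0,\dots,W_{n'}$ be independent with law $\nu$, and put $\bar F=F(\sum_iW_i)$. The variables $F_1(W_i)=\mathbb E[\bar F\mid W_i]-\mathbb E\bar F$ are projections of $\bar F$ onto mutually orthogonal subspaces. Bessel's inequality gives $\int F_1^2\dd\nu\le1/(n'+1)$. Since $\langle F,\theta_x^\iota\nu^{n'}\rangle=\langle F_1,\mu_xt_x^\iota\rangle$, the claim follows from Jensen's inequality and \eqref{eq:domination}.

(b) A small $\varepsilon_0$ forces $n$ to be large. Put $K=\lceil\log n\rceil$, $b=\lfloor(n-1)/(2K)\rfloor$ and $n'=n-1-Kb\ge(n-1)/2$. By Lemma \ref{lem:shift} and the triangle inequality, $\TV(\tau_v\nu^b,\nu^b)\le\beta:=C\varepsilon^2$ for every possible value of $v$. We choose $\varepsilon_0$ so that $\beta\le1/4$. Apply Lemma \ref{lem:amplify} with $P=\nu^b$, and then the Cauchy--Schwarz inequality in $L^2(\nu^{Kb})$. This yields
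\[
\langle F,(\tau_v-1)\theta_x^\iota\nu^{n-1}\rangle^2
\le32\beta\int\langle F(s+\cdot),\theta_x^\iota\nu^{n'}\rangle^2\,\nu^{Kb}(\mathrm ds)+32\beta^{2K}.
\]
The right-hand side does not involve $v$. Integrate it over $x$ and apply (a) for each $s$. Since $\beta^{2K-1}\le4/n$, the result is at most $C\beta/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
Let $|F|\le1$ and $\nu=(1-s)\nu'+s\nu''$ with $s\in[0,1]$. By \eqref{eq:difference},
\[
\frac{\mathrm d}{\mathrm ds}\langle F,\nu^n\rangle=n\int uf\dd x,\qquad
f(x)=\langle F,(\theta_x^1-\theta_x^0)\nu^{n-1}\rangle .
\]
We have $|\int uf|\le\|\Pi_ru\|\,\|f\|+\|u\|\,\|f-\Pi_rf\|$, and $\|f\|\le Cn^{-1/2}$ by Lemma \ref{lem:influence}(a). It therefore suffices to show that
\begin{equation}\label{eq:nearlow}
\|f-\Pi_rf\|\le C\varepsilon n^{-1/2}.
\end{equation}
This is immediate if $\varepsilon>\varepsilon_0$, so assume that $\varepsilon\le\varepsilon_0$.

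Let $x^{(1)},\dots,x^{(2^r)}$ be random points, each uniform on $\mathcal X$, with arbitrary dependence. Put $v_i=\sum_{l\le i}\phi(x^{(l)})$. From the identity $\nu(t_x-1)=\theta_x^1-t_x\theta_x^0$ we obtain the telescoping sum
\[
\nu(\tau_{v_{2^r}}-1)=\sum_{i=1}^{2^r}\big(\tau_{v_{i-1}}\theta^1_{x^{(i)}}-\tau_{v_i}\theta^0_{x^{(i)}}\big).
\]
Multiply by $\nu^{n-1}$, integrate $F$, and remove the shifts on the right with Lemma \ref{lem:influence}(b). This gives
\begin{equation}\label{eq:addup}
\mathbb E\Big\{\sum_{i=1}^{2^r}f(x^{(i)})-\langle F,(\tau_{v_{2^r}}-1)\nu^n\rangle\Big\}^2\le C\varepsilon^2/n .
\end{equation}

Now fix a set $S$ of $r+1$ axes, and let $x$ and $x'$ be independent and uniform. For $S'\subseteq S$, let $x^{S'}$ be $x$ with the coordinates in $S'$ replaced by those of $x'$. Each cell indicator ignores some axis in $S$, and toggling this axis pairs the even sets $S'$ with the odd ones. Hence
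\[
\sum_{|S'|\text{ even}}\phi(x^{S'})=\sum_{|S'|\text{ odd}}\phi(x^{S'}).
\]
Apply \eqref{eq:addup} to the even corners and to the odd corners, and subtract:
\[
\mathbb E\Big\{\sum_{S'\subseteq S}(-1)^{|S'|}f(x^{S'})\Big\}^2\le C\varepsilon^2/n .
\]
Let $f=\sum_Hf_H$ be the orthogonal Hoeffding decomposition over sets $H$ of axes. The conditional expectation of the alternating sum given $x$ is $\sum_{H\supseteq S}f_H(x)$. Therefore $\sum_{H\supseteq S}\|f_H\|^2\le C\varepsilon^2/n$. Every $H$ with $|H|>r$ contains some $S$, so summing over $S$ proves \eqref{eq:nearlow}.
\end{proof}

\subsection{Asymptotic theory for the tables}\label{app:lan}

Put $\hat M[\psi]=\hat O[\psi]-\hat E[\alpha\psi]$. Under $P_0$ and for deterministic $\psi\in L^2(\mathcal X)$, the martingale isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:moments}
\mathbb E\hat M[\psi]=0,\qquad
\mathbb E\hat M[\psi]^2=\frac1n\int\psi^2\alpha E\dd x,\qquad
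\Var\hat E[\psi]\le\frac1n\int\psi^2E\dd x .
\end{equation}
Let $\psi_n=g_nw^{(n)}$, so that $\|\psi_n\|_\infty\to0$. Both laws in \eqref{eq:alternatives} change the total hazard by $\alpha\psi_n$. This multiplies $\mathbb P(Y(t)=1\mid V,Z)$ by $\exp\{-\int_V^t(\alpha\psi_n)(X(s))\dd s\}$. Under $P_0$ this conditional probability is bounded away from zero for $t>V$, and so $\mathbb E\int_V^1|\psi_n(X(s))|\dd s\le C\int|\psi_n|E\dd x$. The common exposure $E_n$ of $P_{n,g}$ and $Q_{n,g}$ therefore satisfies
\begin{equation}\label{eq:exposure}
\|E_n/E-1\|_\infty\to0,\qquad\int|E_n-E|\dd x\le C\int|\psi_n|\dd x=O(n^{-3/5}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lan}]
We first compare $P_{n,g}$ with $Q_{n,g}$. Their event densities differ by $u_n=g_n(1-\alpha w^{(n)})E_n$. Put $\omega=(1-aw)e$, a function of $y$. Since $\|g_n\|=n^{-1/2}\|g\|$ for large $n$, continuity and \eqref{eq:exposure} give $\|u_n-g_n\omega\|=o(n^{-1/2})$.

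The function $(g_n-\int g_n)\omega$ is orthogonal to $\mathcal A_r$. Indeed, against a function of $x_j$ and at most $r-1$ other coordinates, the integral over $y$ vanishes by \eqref{eq:normal}. Against a function that does not involve $x_j$, the integral over $x_j$ vanishes. As $\int g_n=O(n^{-3/5})$, we conclude that
\begin{equation}\label{eq:un}
\|u_n\|=O(n^{-1/2}),\qquad\|\Pi_ru_n\|=o(n^{-1/2}).
\end{equation}
Under \eqref{eq:range} there are at most $C(\log n)^r$ tables, so $D\le Cm_n(\log n)^r$ and $\varepsilon\to0$. For $r\le d$, Proposition \ref{prop:tv} now shows that the total variation distance tends to zero. For $r=d+1$ we have $\|u_n\|=o(n^{-1/2})$. The squared Hellinger distance between the two laws of $(R,\delta)$ is at most $C\|u_n\|^2=o(1/n)$, so the same conclusion holds for the complete data.

Next, let $\Lambda_n$ be the likelihood ratio of $Q_{n,g}$ to $P_0$ for the complete data. Then
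\[
\log\Lambda_n=n\hat M[\psi_n]+n\hat O[\log(1+\psi_n)-\psi_n].
\]
By \eqref{eq:normal}, $n\int\psi_n^2\alpha E\to I_r\|g\|^2$. This integral is the mean of $n\hat O[\psi_n^2]$, whose variance is $O(\|\psi_n\|_\infty^2)$. The second term thus converges in probability to $-I_r\|g\|^2/2$. The first term is a sum of independent centred variables bounded by $C\|\psi_n\|_\infty$, so it converges to $\mathcal N(0,I_r\|g\|^2)$. It equals $\Delta_n(g)+o_P(1)$ by \eqref{eq:moments}. Joint convergence follows from linearity in $g$, and this argument only needs $g$ to be continuous with compact support. Hence $\log\Lambda_n$ has the expansion \eqref{eq:lan}. Since $\Lambda_n$ and its limit both have mean one, $\Lambda_n$ is uniformly integrable.

In $\Delta_n(g)$, replace $g_n$ by its averages over dyadic intervals of length $1/q$, and $w$ by its averages over dyadic cubes of side $1/p$, with $q$ and $p$ from Section \ref{sec:estimator}. The change is $o_P(1)$ by \eqref{eq:moments}. The new variable is a function of $\mathcal D_n=\mathcal D_n(r,m_n)$, because $qp^{r-1}\le m_n$ for large $n$. So there are $\mathcal D_n$-measurable variables $\tilde\Lambda_n\ge0$ with $\Lambda_n-\tilde\Lambda_n=o_P(1)$. For every $c>0$,
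\[
\limsup_n\mathbb E\big|\Lambda_n-\mathbb E[\Lambda_n\mid\mathcal D_n]\big|
\le2\limsup_n\mathbb E|\Lambda_n-\tilde\Lambda_n\wedge c|
\le2\sup_n\mathbb E(\Lambda_n-c)_+ .
\]
The right-hand side tends to zero as $c\to\infty$. Now $\mathbb E[\Lambda_n\mid\mathcal D_n]$ is the likelihood ratio of $Q_{n,g}$ based on $\mathcal D_n$. By the first part of the proof, it differs from that of $P_{n,g}$ by $o(1)$ in $L^1(P_0)$. As $\log\Lambda_n$ is tight, \eqref{eq:lan} follows. For complete data and $r=d+1$, no conditioning is needed. This proves (a).

For (b), let $m'$ be the largest power of two with $m'\le m_n$. Take the one-way tables of size $m'$ for axes $0$ and $1$. Their cells are the vertices of a bipartite multigraph, in which each individual with $U_i<1$ is an edge between the two cells containing its exit point. The records determine this graph. The exit density is bounded, so the expected number of cycles, including double edges, is at most
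\[
\sum_{l\ge1}(m')^{2l}\,n^{2l}\,\{C/(m')^2\}^{2l}=\sum_{l\ge1}(Cn/m')^{2l}\to0 .
\]
In a forest, the count at a leaf is the indicator $\delta_i$ of its only edge. Subtract it from the count at the other end, remove the edge, and repeat. This recovers all indicators.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:exposure}, the norming constant changes by $O(n^{-3/5})$ under $P_{n,g}$. Hence $\alpha_j^{P_{n,g}}=\alpha_j+g_n+O(n^{-3/5})$ uniformly, and
\begin{equation}\label{eq:target}
n^{2/5}\{\vartheta_n(P_{n,g})-\vartheta_n(P_0)\}\to\int k_{c_h}g .
\end{equation}
The additive projections of the two event hazards in \eqref{eq:alternatives} differ by $\pi_n$, the projection of $u_n/E_n$ onto $\mathcal A_1$ in $L^2(E_n)$. We have
\[
\|\pi_n\|^2\le C\int\pi_n^2E_n=C\int\pi_nu_n\le C\|\pi_n\|\,\|\Pi_1u_n\|,
\]
so $\|\pi_n\|=o(n^{-1/2})$ by \eqref{eq:un}. The normed $j$th component of $\pi_n$ is $\int\pi_n\dd y$ minus its $E_n$-weighted mean, and has norm at most $C\|\pi_n\|$. Since $\|k_h\|=O(n^{1/10})$, it follows that $\vartheta_n(Q_{n,g})-\vartheta_n(P_{n,g})=o(n^{-2/5})$. Thus \eqref{eq:target} also holds for $Q_{n,g}$.

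We use the convolution theorem in the following form \citep[Theorem 3.11.2]{VW}. Suppose that experiments indexed by a linear subspace of a Hilbert space are locally asymptotically normal, and that the rescaled increments of a real parameter converge to a continuous linear functional of norm $\sigma$. Then the limit law of every regular estimator has $\mathcal N(0,\sigma^2)$ as a convolution factor. Here the inner product is $I_r\int g_1g_2$, and the functional in \eqref{eq:target} has squared norm $I_r^{-1}\int k_{c_h}^2=\sigma_r^2$. Theorem \ref{thm:lan}(a) now gives (a). The expansion of $\log\Lambda_n$ with $r=1$ gives (c).

For (b), fix a prior $(\pi_g)$ on a finite set $G\subset\mathcal G_L$. Let $\Lambda_{n,g}$ be the likelihood ratio of $P_{n,g}$ to $P_0$ for the data in use. Put $s_{n,g}=n^{2/5}\{\alpha_j^{P_{n,g}}(\xi)-\alpha_j(\xi)\}$, so that $s_{n,g}\to g(0)$. The maximal rescaled risk over $G$ is at least
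\[
\mathbb E_{P_0}\min_{s\in\mathbb R}\sum_{g\in G}\pi_g\Lambda_{n,g}(s-s_{n,g})^2 .
\]
The minimum is a nonnegative continuous function of $(\Lambda_{n,g},s_{n,g})_{g\in G}$. By \eqref{eq:lan} and the portmanteau theorem, the lower limit is at least the Bayes risk for $g(0)$ given $g(u)\dd u+I_r^{-1/2}\mathrm dW(u)$. Substitute $g(u)=Lb^2\tilde g(u/b)$ with $b=(L^2I_r)^{-1/5}$. This maps $\mathcal G_L$ onto $\mathcal G_1$, makes the noise level one, and multiplies the risk by $L^2b^4=L^{2/5}I_r^{-4/5}$. Taking the supremum over priors proves (b).
\end{proof}

\subsection{Asymptotic theory for the weighted backfitting estimator}\label{app:upper}

Walsh functions provide bases of $\mathcal V$ and $\mathcal W$ that are orthonormal under Lebesgue measure and take the values $\pm1$. The dimensions are at most $(d+1)q$ and $p^d$. Let $\alpha^\circ$ be the projection of $\alpha$ onto $\mathcal V$ in $L^2(E)$, and put $\eta=\bar\alpha-\alpha^\circ$.

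\begin{lemma}[The pilot estimator]\label{lem:pilot}
We have $\|\alpha-\alpha^\circ\|_\infty\le C/q$. There are events $\Omega_n$ with $P_0(\Omega_n)\to1$ on which $\bar\alpha$ is unique and $\hat E[\eta^2]\le C\|\eta\|^2$. Moreover, for every deterministic linear functional $\ell$ on $\mathcal V$, with operator norm $\|\ell\|$,
\[
\mathbb E\big[1_{\Omega_n}\|\eta\|^2\big]\le Cq/n,\qquad
\mathbb E\big[1_{\Omega_n}\ell(\eta)^2\big]\le C\|\ell\|^2/n .
\]
\end{lemma}

\begin{proof}
Choose $\tilde\alpha\in\mathcal V$ with $\|\alpha-\tilde\alpha\|_\infty\le C/q$. Then $\pi=\alpha^\circ-\tilde\alpha$ is the projection of $\alpha-\tilde\alpha$, so $\|\pi\|\le C/q$. Write $\pi=\sum_l\pi_l(x_l)$ with orthogonal summands. If $B$ is a dyadic slab of width $1/q$ along axis $l$, then $\int_B\pi E=\int_B(\alpha-\tilde\alpha)E$. The absolute value of $\pi_l$ on $B$ is therefore at most $C(\|\alpha-\tilde\alpha\|_\infty+\sum_{l'\ne l}\|\pi_{l'}\|)\le C/q$. This proves the first claim.

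Let $\chi$ be the vector of basis functions of $\mathcal V$, and put $\hat\Gamma=\hat E[\chi\chi^T]$ and $\Gamma=\mathbb E\hat\Gamma$. By A1, the eigenvalues of $\Gamma$ are bounded away from zero and infinity. The matrix Bernstein inequality \citep[Theorem 1.4]{Tropp} states that independent centred symmetric matrices $A_i$ of dimension $d_0$ with $\|A_i\|\le c$ and $\|\sum_i\mathbb EA_i^2\|\le s^2$ satisfy
\[
\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le2d_0\exp\{-t^2/(2s^2+2ct/3)\}.
\]
The individual terms of $n\hat\Gamma$ are positive semidefinite with norm at most $Cq$ and mean $\Gamma$. We may thus take $c=Cq$ and $s^2=Cnq$. For large $C$, the event $\Omega_n=\{\|\hat\Gamma-\Gamma\|\le C(q\log n/n)^{1/2}\}$ has probability tending to one.

On $\Omega_n$, the coefficient vector of $\eta$ is $\hat\Gamma^{-1}\zeta$, where $\zeta=\hat M[\chi]+\hat E[(\alpha-\alpha^\circ)\chi]$. By the definition of $\alpha^\circ$ and \eqref{eq:moments}, $\zeta$ is centred and its covariance matrix has norm at most $C/n$. This gives the bound for $\|\eta\|^2$. Writing $\hat\Gamma^{-1}=\Gamma^{-1}+(\hat\Gamma^{-1}-\Gamma^{-1})$, we also get
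\[
\mathbb E[1_{\Omega_n}\ell(\eta)^2]\le C\|\ell\|^2\big(n^{-1}+q^2n^{-2}\log n\big).
\]
Since $q^2\log n=o(n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We start with the correction term for a deterministic weight $v=v(y)$. Put $\Psi(v)=\hat O[\bar kv]-\hat E[\bar kv\bar\alpha]$. Then
\begin{equation}\label{eq:psi}
\Psi(v)=\hat M[\bar kv]-\int\bar kv\eta E\dd x
+\hat E[\bar kv(\alpha-\alpha^\circ)]-\Big\{\hat E[\bar kv\eta]-\int\bar kv\eta E\dd x\Big\}.
\end{equation}
We bound first absolute moments on $\Omega_n$, using \eqref{eq:moments} and Lemma \ref{lem:pilot}. The first two terms contribute at most $C\|v\|(nh)^{-1/2}$, and the third at most $C\|v\|/q$. For the last term, expand $\eta$ in the basis and apply the Cauchy--Schwarz inequality. This gives the bound $C(q/n)^{1/2}\{q\|v\|^2/(nh)\}^{1/2}$. The last two terms thus contribute $O(\|v\|n^{-9/20})$, and
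\begin{equation}\label{eq:psibound}
\mathbb E[1_{\Omega_n}|\Psi(v)|]\le C\|v\|n^{-2/5}.
\end{equation}

Next we replace the estimated weight by a deterministic one. Let $w^\circ\in\mathcal W$ solve $\int\bar k\alpha w^\circ\psi E=\int\bar k\psi E$ for all $\psi\in\mathcal W$. The functions $\int\bar k\alpha E\dd x_j$ and $\int\bar kE\dd x_j$ converge uniformly to $ae$ and $e$, and the distance from $w$ to $\mathcal W$ tends to zero. Hence $w^\circ\to w$ and $v^\circ=w^\circ/\int\bar kw^\circ E\to w/I_r$ in $L^2$.

In the Walsh basis, the matrix of the system for $w^\circ$ has eigenvalues bounded away from zero. Furthermore,
\[
\hat E[\bar k|\bar\alpha-\alpha|]\le\hat E[\bar k^2]^{1/2}\hat E[(\bar\alpha-\alpha)^2]^{1/2}
=O_P\big(\{q/(nh)\}^{1/2}\big)=O_P(n^{-7/40}).
\]
Together with \eqref{eq:moments}, this shows that the entries of the systems for $\hat w$ and $w^\circ$ differ by $O_P(n^{-7/40})$, uniformly. Their dimension is at most a power of $\log n$. With $\hat v=\hat w/\hat E[\bar k\hat w]$, all coefficients of $\hat v-v^\circ$ are therefore $O_P(n^{-1/6})$, uniformly. Applying \eqref{eq:psibound} to each basis function gives $\Psi(\hat v)=\Psi(v^\circ)+o_P(n^{-2/5})$.

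We turn to the first term of the estimator. Write $\mathcal J\psi=\int\psi\dd y$, so that
\[
\bar\alpha_j=\mathcal J\bar\alpha-\frac{\hat E[\mathcal J\bar\alpha]}{\hat E[1]},\qquad
\alpha_j=\mathcal J\alpha-\frac{\int(\mathcal J\alpha)E}{\int E}.
\]
By Lemma \ref{lem:pilot}, $\int(\mathcal J\eta)E=O_P(n^{-1/2})$. Expansion in the basis gives $\hat E[\mathcal J\eta]-\int(\mathcal J\eta)E=O_P(q/n)$. With \eqref{eq:moments} and $\|\alpha-\alpha^\circ\|_\infty\le C/q$, the two norming constants differ by $O_P(1/q)$. Also, $\int\bar k\alpha_j=\vartheta_n(P_0)+O(1/q)$. Combining these facts with \eqref{eq:psi} yields
\[
\hat\alpha_j^{(r)}(\xi)-\vartheta_n(P_0)=\hat M[\bar kv^\circ]+\ell_n(\eta)+o_P(n^{-2/5}),\qquad
\ell_n(\psi)=\int\bar k\,(1-v^\circ E)\,\psi\dd x .
\]

Every $\psi\in\mathcal V$ is the orthogonal sum of $\mathcal J\psi$, a function of $x_j$, and a function of $y$. On functions of $y$, the functional $\ell_n$ is represented by $\int\bar k(1-v^\circ E)\dd x_j$, which is bounded in $L^2$. On functions of $x_j$, it is represented by $\bar k\,(1-\int v^\circ E\dd y)$. The second factor tends to zero uniformly on the support of $\bar k$, because $\int we=I_r$. Hence $\|\ell_n\|=o(h^{-1/2})$, and Lemma \ref{lem:pilot} gives $\ell_n(\eta)=o_P(n^{-2/5})$.

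Finally, $\|\bar kv^\circ-k_h(\xi-\cdot)w/I_r\|=o(h^{-1/2})$ and $n^{2/5}\hat M[k_h(\xi-\cdot)w]=\Delta_n(k_{c_h})$. With \eqref{eq:moments}, this proves \eqref{eq:expansion}. The bias follows from a Taylor expansion of $\vartheta_n(P_0)$.

By Le Cam's third lemma, the left-hand side of \eqref{eq:expansion} converges under $Q_{n,g}$ to $\mathcal N(\int k_{c_h}g,\sigma_r^2)$. The estimator is a function of $\mathcal D_n(r,n^{1/2})$, so Theorem \ref{thm:lan}(a) gives the same limit under $P_{n,g}$. Regularity along both families now follows from \eqref{eq:target} and its counterpart for $Q_{n,g}$.
\end{proof}

\subsection{The worst-case efficiency}\label{app:cheb}

\begin{proof}[Proof of Theorem \ref{thm:cheb}]
Completing the square in \eqref{eq:info} gives
\begin{equation}\label{eq:loss}
I_{d+1}-I_r=\min_{v\in\mathcal B_{r-1}}\int(1-av)^2\,\frac ea\dd y .
\end{equation}
Let $\tilde T(s)=T_r((\kappa+1-2s)/(\kappa-1))$, so that $|\tilde T|\le1$ on $[1,\kappa]$. The function
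\[
v=\frac1a\Big\{1-\frac{\tilde T(a/\min a)}{\tilde T(0)}\Big\}
\]
is a polynomial of degree $r-1$ in $a$. Since $a$ is additive, $v\in\mathcal B_{r-1}$. As $|1-av|\le1/\tilde T(0)$, part (a) follows from \eqref{eq:loss}.

For the examples, choose $d'\ge r$ markers other than coordinate $j$ and call them $z_1,\dots,z_{d'}$. Let all markers be constant in time, let $V=0$, and put
\[
\alpha=1+\frac{\kappa-1}{d'}\sum_{l=1}^{d'}z_l,\qquad\gamma=\kappa+1-\alpha .
\]
If the marker density $f$ depends only on $z_1,\dots,z_{d'}$, then $E=\exp\{-(\kappa+1)t\}f$. Hence $e=e_0f$, where $e_0$ depends only on time and is constant if $j=0$.

Choose integers $0\le s_0<\dots<s_r\le d'$, and put $a_i=1+(\kappa-1)s_i/d'$. Let $L_0,\dots,L_r$ be the Lagrange polynomials for these nodes, and put $\lambda_i=a_iL_i(0)$. Interpolation at zero gives
\begin{equation}\label{eq:lagrange}
\sum_i\lambda_i/a_i=1,\qquad\sum_i\lambda_i\,\mathsf p(a_i)=0\quad\text{for every polynomial $\mathsf p$ of degree less than $r$.}
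\end{equation}
For $0<\epsilon<1/2$, let $\varphi_0$ and $\varphi_1$ be smooth probability densities supported in $(0,\epsilon)$ and $(1-\epsilon,1)$. Define the signed density
\[
\mu(z)=\sum_{i=0}^r\lambda_i\binom{d'}{s_i}^{-1}\sum_{b\in\{0,1\}^{d'}:\,|b|=s_i}\ \prod_{l=1}^{d'}\varphi_{b_l}(z_l),
\]
where $|b|$ is the number of ones in $b$. The integral of a function of at most $r-1$ coordinates against $\prod_l\varphi_{b_l}$ is a multilinear polynomial in $b$ of degree less than $r$. A monomial of degree $l$ has average $\binom sl/\binom{d'}l$ over $\{|b|=s\}$, which is a polynomial of degree $l$ in $s$. By \eqref{eq:lagrange}, $e_0\mu$ is therefore orthogonal to $\mathcal B_{r-1}$.

Take $f$ proportional to $|\mu|+\epsilon$. Then A1--A2 hold. The ratio $I_r/I_{d+1}$ does not change when $e$ is multiplied by a constant, so we may compute it with $e=e_0(|\mu|+\epsilon)$. Orthogonality, the Cauchy--Schwarz inequality and \eqref{eq:loss} give
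\[
\Big(\int\frac{e_0\mu}a\Big)^2=\Big(\int(1-aw)\frac{e_0\mu}a\Big)^2\le(I_{d+1}-I_r)\,I_{d+1}.
\]
Divide by $I_{d+1}^2$, cancel the time factor, and let $\epsilon\to0$. The product densities in $\mu$ have disjoint supports, so
\begin{equation}\label{eq:example}
\limsup_{\epsilon\to0}\frac{I_r}{I_{d+1}}
\le1-\Big(\frac{\sum_i\lambda_i/a_i}{\sum_i|\lambda_i|/a_i}\Big)^2
=1-\Big(\sum_i|L_i(0)|\Big)^{-2}.
\end{equation}

Suppose that the nodes are the $r+1$ points of $[1,\kappa]$ at which $|\tilde T|=1$. Then both $\tilde T(a_i)$ and $L_i(0)$ alternate in sign, and hence $\sum_i|L_i(0)|=|\sum_i\tilde T(a_i)L_i(0)|=\tilde T(0)$. As $d'\to\infty$, the integers $s_i$ can be chosen so that the $a_i$ converge to these points. Together with (a), this proves (b).

For (c), take $d'=r$ and $s_i=i$. If $r\le2$, the nodes are exactly the points with $|\tilde T|=1$. For every $r$, the number $L_i(0)$ is the value at $-r/(\kappa-1)$ of the $i$th Lagrange polynomial for the nodes $0,\dots,r$. Hence $\sum_i|L_i(0)|\to1$ as $\kappa\to\infty$, and the bound in \eqref{eq:example} tends to zero.
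\end{proof}

\end{document}
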